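# The Worth of $h$ Imaginary Samples in MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded optimal exploration (Kawaguchi 2016) plans as if $h$ further samples of every state-action pair had turned out as well as possible. Its guarantee refers to a benchmark computed from the agent's own data. We ask what a given $h$ guarantees in the true environment. We prove that, in expectation, the agent ends up at least as good as an agent that knows the dynamics and has an expected lifetime of $2h$ steps. This holds for every $h\ge1$ and in an MDP of any size, and the corresponding failure exponent is exact. We deduce that the threshold for PAC-MDP behavior is $h\approx\ln(|S|/\delta)/(2\epsilon(1-\gamma)^2)$, with a sharp leading constant. At high accuracy, the best choice of $h$ has sample complexity $\tilde\Theta(|S||A|/(\epsilon^2(1-\gamma)^4))$, which is one horizon factor above the minimax rate. Imagining outcomes that are better than possible removes this factor.

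## Introduction

An agent in an unknown Markov decision process (MDP) must decide how much optimism to afford. Algorithms that are probably approximately correct in MDPs (PAC-MDP) usually take it from confidence intervals, and they explore for a long time. Kawaguchi (2016) instead proposed planning with the best *$h$-reachable model*, that is, the best model that $h$ more samples could produce. His experiments succeed with $h$ between 1 and 16. His guarantee, PAC-RMDP($h$), compares the agent with the optimal value of the most accurate reachable model. Unlucky data lower this benchmark together with the agent's performance. The benchmark is connected to the true optimum only when $h$ is of order $|S|/\epsilon^2$.

In this paper, we ask what a fixed $h$ is worth in the true MDP. One might expect its worth to vanish as the MDP grows, since some estimates will then be badly wrong. We show that it does not depend on the size of the MDP at all, and that $h$ acts as a lifetime. We then determine how large $h$ must be for near-optimality, and what this choice costs.

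## Preliminaries

We consider a finite MDP $(S,A,R,P,\gamma)$ with known rewards $R(s,a,s')\in[0,1]$ and unknown transitions. Each state has at most $|A|$ actions, and $|S|,|A|\ge2$. Let $H=1/(1-\gamma)$. For a pair $x=(s,a)$ and a function $V$ on $S$, write
$$y_x^V(s')=R(x,s')+\gamma V(s'),\qquad T_x(V)=\sum_{s'}P(s'|x)\,y_x^V(s').$$
The optimal value satisfies $V^*(s)=\max_aT_{s,a}(V^*)$. The value of the learning algorithm, $V^{\mathcal A_t}(s_t)$, is its expected discounted reward from time $t$ onward, given the history. Its sample complexity is a bound, valid with probability $1-\delta$, on the number of steps with $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. The notation $\tilde O$ hides powers of logarithms of $|S|,|A|,H,h,1/\epsilon$ and $1/\delta$.

For small $\epsilon$, the minimax sample complexity is $\tilde\Theta(|S||A|H^3/\epsilon^2)$ (Lattimore and Hutter 2012; Zhang, Zhou, and Ji 2021). Imaginary samples produce a bonus of order $1/n$ after $n$ real samples. Kolter and Ng (2009) showed that no fixed bonus of this order reaches every accuracy. Szita and Lőrincz (2008) and Lee and Oh (2025) showed that a coefficient tuned to the accuracy suffices. Their analyses use union bounds, so their coefficients grow with the size of the MDP. In bandits, ruin probabilities have been used to study greedy policies (Bayati et al. 2020), including Bernoulli bandits with pseudo-counts (Zhou, Li, and Wang 2026). In an MDP with cycles, however, the value assigned to a sample depends on that same sample.

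## Lifetime-Bounded Optimality

We first define a benchmark that depends only on the true MDP, and then the quantity to be compared with it.

### Optimal Value with a Bounded Lifetime

**Definition 1.** (Lifetime value) For $\alpha\in(0,1)$, let
$$V_\alpha(s)=\max_\pi\mathbb E^\pi\Big[\sum_{k\ge0}\alpha^{k+1}\gamma^kr_k\ \Big|\ s_0=s\Big].$$
Equivalently, $V_\alpha(s)=\alpha\max_aT_{s,a}(V_\alpha)$.

This is the optimal value of an agent that knows $P$ but dies before each step with probability $1-\alpha$. Its expected lifetime is $\alpha/(1-\alpha)$. Two survival probabilities will appear:
$$f(\kappa)=\frac{1-e^{-\kappa}}{\kappa}=\int_0^1e^{-\kappa z}\,dz,\qquad \beta=h\ln\Big(1+\frac1h\Big).$$

**Proposition 1.** (Lifetime and accuracy) We have $0\le V^*-V_\alpha\le(1-\alpha)H^2$. Moreover, $1-f(\kappa)\le\kappa/2$ and $\beta/(1-\beta)\ge2h$.

### Final Value of an Agent

**Definition 2.** (Final value) $J(s)$ is the lower limit of $V^{\mathcal A_t}(s_t)$ along the visits to $s$. If $s$ is visited finitely often, we set $J(s)=V^*(s)$.

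Thus, $V^*(s)-J(s)$ is the loss that keeps recurring at $s$.

## Reachable Samples

### Algorithm

We use the standard representation in which independent samples $s_{x,1},s_{x,2},\ldots\sim P(\cdot|x)$ are drawn in advance for each pair $x$. The $i$th use of $x$ reveals $s_{x,i}$. For $h\ge1$, define
$$B_{x,n}(V)=\frac{\sum_{i\le n}y_x^V(s_{x,i})+hM_x(V)}{n+h},\qquad M_x(V)=\max_{s'\in S}y_x^V(s').\tag{1}$$
The following is Kawaguchi's discrete algorithm with the sample mean estimator.

> **Algorithm 1.** At each time $t=1,2,\ldots$, let $n_t(x)$ be the number of earlier uses of $x$. Solve $\tilde V_t(s)=\max_aB_{(s,a),n_t(s,a)}(\tilde V_t)$, and take a maximizing action at $s_t$, breaking ties by a fixed rule.

To analyze it, we stop every sample sequence at its least favorable point.

**Definition 3.** (Floor) Let $F_x(V)=\inf_{n\ge0}B_{x,n}(V)$. The floor $W$ is the solution of $W(s)=\max_aF_{s,a}(W)$.

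Then $\tilde V_t\ge W$ for all $t$, however the data are collected.

### Analysis

We bound the floor (Theorem 1), show that the agent attains it (Theorem 2), and then give lower bounds (Theorems 3 and 4). All proofs appear in the appendix.

**Theorem 1.** (Lifetime bound) Let $h\ge1$, $\kappa>0$ and $\alpha=f(\kappa)$. In every MDP,

1) $\mathbb E\,W(s)\ge V_\beta(s)$ for each $s$;
2) $\Pr[W(s)<V_\alpha(s)]\le e^{1-\kappa h}$ for each $s$;
3) $\Pr[W(s)\ge V_\alpha(s)\text{ for all }s]\ge(1-e^{-\kappa h})^{|S|}$.

**Theorem 2.** (Attainment) Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies $V^{\mathcal A_t}(s_t)\ge\tilde V_t(s_t)-\epsilon$ in all but
$$\tilde O\left(\frac{|S||A|H^2}{\epsilon}\Big(h+\frac H\epsilon+|S|H+\frac{|S|H^3}{h\epsilon}\Big)\right)$$
time steps. In particular, $J\ge W$ almost surely.

Let $\Phi(h,\epsilon)$ be the supremum, over MDPs with given $|S|$, $|A|$ and $\gamma$, of the probability that $J(s)<V^*(s)-\epsilon$ for some $s$.

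**Corollary 1.** (Bounded optimality) For each state $s$ and each $\epsilon>0$,
$$\mathbb E\,J(s)\ge V_\beta(s)\ge V^*(s)-\frac{H^2}{2h+1},\qquad \Pr[J(s)<V^*(s)-\epsilon]\le e^{1-2h\epsilon/H^2}.$$
Moreover, $\Phi(h,\epsilon)\le1-(1-e^{-2h\epsilon/H^2})^{|S|}$.

**Theorem 3.** (Sharpness)

1) For every $h\ge1$, $\gamma$ and $\kappa>0$, the supremum of $\Pr[J(s)<V_{f(\kappa)}(s)]$ over two-state MDPs and states $s$ is at least $e^{-\kappa h}$. Also, $\beta$ cannot be increased in Theorem 1, even if $W$ is replaced by $\inf_t\tilde V_t$.
2) Fix $|S|$, $\gamma$ and $z>0$. As $\epsilon\to0$, uniformly in $1\le h\le zH^2/(2\epsilon)$,
$$\Phi(h,\epsilon)\ge1-(1-e^{-z})^{|S|-1}-o(1).$$
3) For all $h\ge1$ and $\epsilon\le1/32$, $\ \Phi(h,\epsilon)\ge1-(1-e^{-1-16h\epsilon/H^2})^{|S|-1}$.

Consequently, for $\delta\le1/4$ and small $\epsilon$, the threshold value of $h$ for $\Phi(h,\epsilon)\le\delta$ lies between
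$$\frac{H^2}{2\epsilon}\ln\frac{|S|}{4\delta}\qquad\text{and}\qquad\frac{H^2}{2\epsilon}\ln\frac{|S|}{\delta}.$$
At any one given state, $h\ge H^2\ln(e/\delta)/(2\epsilon)$ suffices, whatever the size of the MDP.

**Theorem 4.** (Cost of large $h$) For all $|S|$, $|A|$, $\gamma$ and $\epsilon\le1/768$, there is a deterministic MDP in which Algorithm 1 has $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$ in at least $(|S|-1)|A|hH^2/(1024\epsilon)$ steps, for every $h\ge1$.

**Corollary 2.** (PAC-MDP) Let $\epsilon\le1/768$ and $\delta\le1/20$. With $h=H^2\ln(2|S|/\delta)/\epsilon$, Algorithm 1 has sample complexity
$$\tilde O\left(\frac{|S||A|H^4}{\epsilon^2}+\frac{|S|^2|A|H^3}{\epsilon}\right).$$
For every $h\ge1$, its worst-case sample complexity is $\Omega(|S||A|H^4\epsilon^{-2}\ln(|S|/\delta))$. The bounds match up to logarithms when $\epsilon\le H/|S|$.

**Remark 1.** (Relation to PAC-RMDP) Kawaguchi (2016) reaches PAC-MDP through $h^*=2H^2\ln(2^{|S|+1}|S||A|/\delta)/\epsilon^2$. The true threshold is smaller by a factor of about $|S|/\epsilon$. His definition of reachability allows only successors in the support of $P(\cdot|x)$, whereas the formula he computes with maximizes over successors as in (1). Theorems 1 and 2 hold for both versions, with the same proofs. The lower bounds concern (1).

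**Remark 2.** (Relation to BOLT) Araya-López, Thomas, and Buffet (2012) add imaginary samples to independent Dirichlet posteriors. They obtain near-Bayes optimality when the number of samples equals the planning horizon. Corollary 1 shows that the number of samples also acts as a horizon without a prior, and against an agent that knows the true dynamics.

**Remark 3.** (Relation to leave-one-out methods) Agarwal, Kakade, and Yang (2020) separate a value function from the samples of one pair by means of an absorbing MDP. Zurek and Chen (2026) sharpen this through the monotonicity of a scalar Bellman residual, and obtain a factor $\ln(|S||A|/\delta)$ for nonadaptive samples. Our Lemma 2 rests on the same kind of monotonicity. We apply it to the floor, which covers adaptive sampling, and then average over the pairs instead of taking a union bound.

#### Further Discussion

At its least favorable point, a sample sequence multiplies the true backup $T_x(W)$ by a random factor. Given all the other sequences, this factor stochastically dominates $f(Z/h)$, where $Z$ is a standard exponential variable. The mean of $f(Z/h)$ is $\beta$. Along a trajectory, the factors multiply like survival probabilities. A large MDP contains some very small factors, but the value at a given state is controlled by a weighted average, with weights that do not depend on the data. For $h=1$, $8$ and $16$, as used in Kawaguchi's chain experiments, the guaranteed lifetimes are about $2.3$, $16.3$ and $32.3$ steps.

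### Worst-Case Example

Theorem 3 uses the following MDP, with states $0,1,\ldots,k$ and initial state $0$.

- In a state $i\ge1$, the *risky* action stays at $i$ with probability $q$, earning reward 1, and otherwise falls to state $0$.
- In a state $i\ge1$, the *safe* action stays at $i$ and earns $c$.
- State $0$ has one action. With a small probability $\zeta$ it moves to a uniformly chosen $i\ge1$, and otherwise it stays at $0$.

All other entries of $R$ are zero. Always taking the risky action is worth at least $v(q)=q/(1-\gamma q)$, and always taking the safe action is worth $cH$. The agent keeps moving between states until it underestimates some risky action. It then stays there forever, which explains the term $\ln|S|$ in the threshold.

## Unreachable Samples

Corollary 2 arises from two competing requirements. Near the best state, the best possible outcome is barely better than the typical one, so $h$ must be large. Far from the best state, that same $h$ causes over-exploration. An outcome that is better than every possible one avoids this conflict.

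### Algorithm

> **Algorithm 2.** Run Algorithm 1 with $M_x(V)$ replaced by the constant $2H$.

This amounts to adding to the model an unreachable state with reward 2, like the "garden of Eden" state of Szita and Lőrincz (2008). We define $W$ and $J$ as before. Theorems 1 and 2 remain valid.

### Analysis

**Theorem 5.** (Unreachable samples) For Algorithm 2, in every MDP and at each state $s$,
$$\mathbb E[V^*(s)-W(s)]\le\frac{24H}{h}+H^2e^{-h/4}.$$
If $\epsilon\le1$ and $h\ge24H\ln(2e/\delta)/\epsilon$, then $W(s)\ge V^*(s)-\epsilon$ with probability at least $1-\delta$.

**Corollary 3.** (PAC-MDP) For $\epsilon\le1$ and $h=48H\ln(4e|S|/\delta)/\epsilon$, Algorithm 2 has sample complexity $\tilde O(|S||A|H^3/\epsilon^2+|S|^2|A|H^4/\epsilon)$. This is minimax optimal up to logarithms when $\epsilon\le1/(|S|H)$.

**Remark 4.** (Relation to quasi-optimism) Lee and Oh (2025) showed that a $1/n$ bonus can attain the minimax rate. In episodic MDPs, they use the coefficient $63H^2\ln(24H|S||A|/\delta)/\epsilon$. The new point in Theorem 5 is that the corresponding coefficient at a given state is $hH=O(H^2\ln(e/\delta)/\epsilon)$, with no dependence on the size of the MDP.

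## Conclusion

We have shown that $h$ imaginary samples are worth a lifetime of $2h$ steps in an MDP of any size. This gives bounded optimal exploration a guarantee in the true environment for the small values of $h$ used in practice. It also locates the PAC-MDP threshold, and shows that restricting these samples to reachable outcomes costs one factor of the horizon.

Two questions remain. By Corollary 1 and Theorem 3 (with $|S|=2$ and $z=1$), the worst expected final loss is between $(1/e-o(1))H^2/(2h)$ and $H^2/(2h)$ as $h\to\infty$. We have not determined the constant. We also do not know whether the terms in $|S|^2$ in Theorem 2 are necessary.

# Appendix A

All backups below are monotone and $\gamma$-Lipschitz in the maximum norm. If $\mathcal T$ is a monotone contraction, then $V\le\mathcal TV$ implies that $V$ is at most its fixed point, and likewise with the inequalities reversed. By the law of large numbers, almost surely $F_x\le T_x$ for all $x$. Hence $0\le W\le V^*$.

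We also use Ville's inequality: a nonnegative supermartingale with initial mean at most 1 ever reaches $u$ with probability at most $1/u$.

## A1. Proof of Proposition 1

Evaluating an optimal policy gives
$$V^*-V_\alpha\le\sum_k\gamma^k(1-\alpha^{k+1})\le(1-\alpha)\sum_k(k+1)\gamma^k=(1-\alpha)H^2.$$
Rewards are nonnegative, so $V_\alpha\le V^*$. The remaining claims follow from $e^{-u}\ge1-u$ and $\ln(1+u)\ge2u/(2+u)$. ∎

## A2. Proof of Theorem 1

**Lemma 1.** (One sample sequence) Let $Y_i\in[0,M]$ be i.i.d. with mean $\mu$. Then
$$\Pr\Big[\inf_n\frac{Y_1+\cdots+Y_n+hM}{n+h}<f(\kappa)\mu\Big]\le e^{-\kappa h}.$$

*Proof.* We use Lundberg's exponential martingale argument. We may assume that $\mu>0$ and $M=1$. Let $q=f(\kappa)\mu<1$ and $\theta=\kappa/(1-q)$, so that $\theta=\theta q+\kappa$. Since $f$ is log-convex and $f(0)=1$, we have $f(\theta q)f(\kappa)\le f(\theta)$. Multiplying by $\theta\mu$ gives $1-e^{-\theta q}\le\mu(1-e^{-\theta})$. By convexity,
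$$\mathbb Ee^{-\theta Y_1}\le1-\mu(1-e^{-\theta})\le e^{-\theta q}.$$
Thus $\exp(\theta\sum_{i\le n}(q-Y_i))$ is a supermartingale. On the event in question, it exceeds $e^{\theta h(1-q)}=e^{\kappa h}$ for some $n$. ∎

Fix a pair $x$. For a deterministic, monotone, $\gamma$-Lipschitz map $G:\mathbb R^S\to\mathbb R$, let $W^G$ be the floor obtained when $F_x$ is replaced by $G$. It does not depend on the samples of $x$. We write $W^m$ when $G$ is the constant $m$.

**Lemma 2.** (Replacement) The map $m\mapsto W^m$ is nondecreasing and 1-Lipschitz. With $Q=F_x(W)$, we have $W=W^Q$ and
$$F_x(W)<G(W)\iff Q<G(W^G)\iff F_x(W^G)<G(W^G).$$

*Proof.* Comparison of fixed points gives $W^m\le W^{m+d}\le W^m+d$ for $d\ge0$. Let $m_G=G(W^G)$. Uniqueness of fixed points gives $W=W^Q$ and $W^G=W^{m_G}$. The functions $m-G(W^m)$ and $m-F_x(W^m)$ are strictly increasing, because $\gamma<1$. Their zeros are $m_G$ and $Q$, respectively. Hence each of the three statements is equivalent to $Q<m_G$. ∎

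*Proof of Theorem 1.* Define $\xi_x=F_x(W)/T_x(W)\in[0,1]$, with $\xi_x=1$ if $T_x(W)=0$. Condition on the samples of all pairs other than $x$, and take $G=\alpha T_x$. The function $W^G$ is then fixed, and $0\le W^G\le V^*$. For either algorithm, the outcomes $y_x^{W^G}(s_{x,i})$ are therefore i.i.d. in $[0,M_x(W^G)]$. Lemmas 1 and 2 give
$$\Pr[\xi_x<f(\kappa)\mid\text{other samples}]\le e^{-\kappa h}\qquad\text{for all }\kappa>0.\tag{2}$$

*Part 1.* We keep the conditioning. By (2), $\xi_x$ stochastically dominates $f(Z/h)$, where $Z$ is standard exponential. Its conditional mean is thus at least
$$\mathbb Ef(Z/h)=\int_0^1\frac{h}{h+z}\,dz=\beta.$$
By Lemma 2, $\xi_x=\int_0^1\mathbf 1\{Q\ge m_{\alpha T_x}\}\,d\alpha$, which is a nondecreasing function of $Q$. So is $T_x(W)=T_x(W^Q)$. Two nondecreasing functions of one random variable have nonnegative covariance. Removing the conditioning, and using that $T_x$ is affine, we obtain
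$$\mathbb EF_x(W)=\mathbb E[\xi_xT_x(W)]\ge\beta\,T_x(\mathbb EW).$$
Hence $\mathbb EW(s)\ge\beta\max_aT_{s,a}(\mathbb EW)$ for all $s$, which implies $\mathbb EW\ge V_\beta$.

*Part 2.* We may assume $\kappa h\ge1$. Write $\xi_x=f(u_x)$. By (2), $u_x$ is finite almost surely, and $\Pr[hu_x>z]\le e^{-z}$. Log-convexity gives $\xi_x\ge\alpha e^{-b(u_x-\kappa)}$, where $b=-(\ln f)'(\kappa)>0$.

Let $\pi$ be a stationary policy attaining $V_\alpha$. Let $\mathbb E^\pi$ refer to a fresh trajectory of $\pi$ from $s$, with pairs $x_0,x_1,\ldots$ and with the samples held fixed. Iterating the inequality $W(s')\ge\xi_{s',\pi(s')}T_{s',\pi(s')}(W)$ yields
$$W(s)\ge\mathbb E^\pi\sum_k\gamma^kr_k\prod_{j\le k}\xi_{x_j}\ge\mathbb E^\pi\sum_k\alpha^{k+1}\gamma^kr_k\Big(1-b\sum_{j\le k}(u_{x_j}-\kappa)\Big).$$
The right-hand side equals $V_\alpha(s)-b\sum_xw_x(u_x-\kappa)$, with finite, nonnegative, deterministic weights $w_x$. If all weights vanish, there is nothing to prove. Otherwise, let $\bar w_x$ be the normalized weights. The event $W(s)<V_\alpha(s)$ implies $\sum_x\bar w_xu_x>\kappa$. Its indicator is therefore at most $\sum_x\bar w_x(hu_x-h\kappa+1)_+$, whose mean is at most $e^{1-\kappa h}$.

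*Part 3.* Apply Lemma 1 to the fixed function $V_\alpha$ at the pairs $(s,\pi(s))$, whose samples are independent. With probability at least $(1-e^{-\kappa h})^{|S|}$,
$$F_{s,\pi(s)}(V_\alpha)\ge\alpha T_{s,\pi(s)}(V_\alpha)=V_\alpha(s)\quad\text{for all }s.$$
On this event, $W\ge V_\alpha$. ∎

## A3. Proof of Theorem 2

The argument applies to both algorithms. It combines the total variance bound (Lattimore and Hutter 2012), the correction term of Azar, Osband, and Munos (2017), clipping (Zhang, Zhou, and Ji 2021), and linear concentration boundaries (Lee and Oh 2025).

Let $\mathbb E_t$ be the expectation given the history at time $t$, and define
$$\Gamma_t=\tilde V_t(s_t)-V^{\mathcal A_t}(s_t)\in[-H,2H],\qquad D_t=\tilde V_t-V^*,\qquad\Lambda=\max_s\,(V^*-W)(s).$$

*Concentration.* Part 3 of Theorem 1 and Proposition 1 give $\Pr[\Lambda>u]\le|S|e^{-2hu/H^2}$. Hence $\mathbb Ee^{h\Lambda/H^2}\le2|S|$. By Jensen's and Ville's inequalities, with probability at least $1-\delta/3$,
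$$\sup_t\mathbb E_t\Lambda\le\bar\Lambda:=(H^2/h)\ln(6|S|/\delta).\tag{3}$$
Set
$$\lambda=\frac{\epsilon}{20H^2},\qquad\eta=\min\Big\{\frac1{2H},\frac{\epsilon}{16H\bar\Lambda}\Big\},\qquad\gamma'=\gamma+\eta,$$
so that $1/(1-\gamma')\le2H$. Let $\sigma_x^2$ be the variance of $y_x^{V^*}$ under $P(\cdot|x)$. Let $Z_t$ be the least $z\ge1$ such that, for all $x$, $s'$ and $n\le n_t(x)$,
$$\sum_{i\le n}\big(y_x^{V^*}(s_{x,i})-T_x(V^*)\big)\le n\lambda\sigma_x^2+\frac z\lambda,$$
$$\Big|\sum_{i\le n}\mathbf 1\{s_{x,i}=s'\}-nP(s'|x)\Big|\le n\eta P(s'|x)+\frac z\eta.$$
We use $e^u\le1+u+u^2$ for $|u|\le1$, Ville's inequality, and a union bound. With probability at least $1-\delta/3$,
$$\sup_tZ_t\le L:=\ln(9|S|^2|A|/\delta).\tag{4}$$

*One step.* Let $x=x_t=(s_t,a_t)$ and $n=n_t(x)$. Writing $y_x^{\tilde V_t}=y_x^{V^*}+\gamma D_t$ in (1) gives
$$\tilde V_t(s_t)-T_x(\tilde V_t)\le\lambda\sigma_x^2+\eta\,\mathbb E_t|D_t(s_{t+1})|+\frac{2Hh+Z_t/\lambda+2H|S|Z_t/\eta}{n+h}.$$
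The new sample changes one backup by at most $2H/(n+h)$, so $\|\tilde V_{t+1}-\tilde V_t\|_\infty\le2H^2/(n+h)$. Also, $-\Lambda\le D_{t+1}(s_{t+1})\le\Gamma_{t+1}$, so $|D_{t+1}(s_{t+1})|\le\Gamma_{t+1}+2\Lambda$. Together with $V^{\mathcal A_t}(s_t)=\mathbb E_t[r_t+\gamma V^{\mathcal A_{t+1}}(s_{t+1})]$, these bounds yield
$$\Gamma_t\le\gamma'\mathbb E_t\Gamma_{t+1}+\lambda\sigma_x^2+2\eta\,\mathbb E_t\Lambda+\frac{\epsilon}{8H}+c_t,\tag{5}$$
where
$$c_t=\Big(\min\Big\{\frac{K_t}{n+h},3H\Big\}-\frac{\epsilon}{8H}\Big)_+,\qquad K_t=2Hh+2H^2+\frac{Z_t}{\lambda}+\frac{2H|S|Z_t}{\eta}.$$
The cap $3H$ is valid because $\Gamma_t-\gamma'\mathbb E_t\Gamma_{t+1}\le3H$ always holds.

*Variances.* Let $\varphi=(H-V^*)^2$. Since $T_x(V^*)\le V^*(s_t)$ and $V^*-1\le y_x^{V^*}\le H$,
$$\sigma_{x_t}^2\le\mathbb E_t\varphi(s_{t+1})-\varphi(s_t)+2H.$$
Summation gives $\mathbb E_t\sum_k\gamma'^k\sigma_{x_{t+k}}^2\le5H^2$. Let $U_t=\mathbb E_t\sum_k\gamma'^kc_{t+k}\in[0,6H^2]$. Iterating (5) shows that $\Gamma_t\le3\epsilon/4+U_t$ on the event (3). On that event, at most $(4/\epsilon)\sum_tU_t$ steps have $\Gamma_t>\epsilon$.

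*Counting.* We have $\mathbb E_tU_{t+1}=(U_t-c_t)/\gamma'\ge U_t+U_t/(2H)-2c_t$. Hence $X_t=1-U_t/(12H^2)\in[1/2,1]$ satisfies
$$\mathbb E_tX_{t+1}\le X_te^{-\Delta_t},\qquad\Delta_t=\frac{U_t/(2H)-4c_t}{12H^2}.$$
Thus $X_t\exp(\sum_{j<t}\Delta_j)$ is a supermartingale. With probability at least $1-\delta/3$,
$$\sum_tU_t\le8H\sum_tc_t+24H^3\ln(6/\delta).$$
On the event (4), every $K_t$ is at most a deterministic quantity
$$K=O\big(Hh+H^2L/\epsilon+|S|H^2L+|S|H^4L^2/(h\epsilon)\big).$$
Since $c_t=0$ once $n+1\ge8HK/\epsilon$, we have $\sum_tc_t\le|S||A|K(1+\ln(8HK/\epsilon))$. This proves the stated bound.

As $\epsilon$ and $\delta$ are arbitrary, $\limsup_t\Gamma_t\le0$ almost surely. Since $\tilde V_t\ge W$ and $V^*\ge W$, it follows that $J\ge W$. ∎

Corollary 1 follows from Theorem 1 and Proposition 1, with $\kappa=2\epsilon/H^2$.

## A4. Proofs of Lower Bounds for Algorithm 1

Consider the worst-case example, and fix $0<q'<q<1$. Let $N_n$ be the number of successes in the first $n$ samples of a risky action. Define
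$$\tilde q_n=\frac{N_n+h}{n+h},\qquad p=\Pr[\tilde q_n<q'\text{ for some }n].$$

**Lemma 3.** (Absorption) Suppose that $v(q')<cH$, and that $k=1$ or $c\ge\gamma$. As $\zeta\to0$, with probability at least $1-(1-p)^k-o(1)$, some state $i\ge1$ has $J(i)\le cH$. Moreover, if $\theta>0$ solves $(1-q+qe^{-\theta})e^{\theta q'}=1$, then
$$p\ge\exp\big(-\theta(h(1-q')+q')\big).\tag{6}$$

*Proof.* The running averages of nonnegative i.i.d. variables with mean $\zeta$ ever exceed $\sqrt\zeta$ with probability at most $\sqrt\zeta$, by Doob's inequality for reverse martingales. Thus, with probability at least $1-\sqrt\zeta$, the observed exit frequency of state $0$ never exceeds $\sqrt\zeta$. We work on this event.

Whenever the agent is at a state $i\ge1$, state $0$ has at least $\zeta^{-1/2}$ samples. Its exits and imaginary samples then have total weight at most $(1+h)\sqrt\zeta$. Hence $\tilde V_t(0)\le(1+h)\sqrt\zeta H^2$.

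The safe action ensures that $\tilde V_t(i)\ge cH$. The best imaginary outcome of the risky action is a success, with value $1+\gamma\tilde V_t(i)$. For $k=1$, this holds because $\tilde V_t(0)$ is small. For $c\ge\gamma$, it holds because $1+\gamma^2H\ge\gamma H$. Therefore, if the risky action is chosen at count $n$,
$$\tilde V_t(i)=\tilde q_n(1+\gamma\tilde V_t(i))+(1-\tilde q_n)\gamma\tilde V_t(0),\quad\text{so}\quad\tilde V_t(i)\le v(\tilde q_n)+H\tilde V_t(0).\tag{7}$$
If $\tilde q_n<q'$ and $\zeta$ is small, this contradicts $\tilde V_t(i)\ge cH$. Hence a risky action whose sample sequence crosses the level $q'$ is used finitely often. Such a sequence exists with probability $1-(1-p)^k$.

Infinitely many falls would almost surely make the agent enter and leave every state infinitely often. If a crossing sequence exists, there are thus finitely many falls, and the agent eventually repeats one safe action forever. Its discounted return $G_t$ from time $t$ is then eventually $cH$. Since $G_t$ is bounded and determined by the trajectory, conditional dominated convergence (Hunt's lemma) gives $\limsup_t\mathbb E_tG_t\le\limsup_tG_t$ almost surely. This proves the first claim.

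For (6), the martingale $\exp(\theta(nq'-N_n))$ tends to zero almost surely. Stop it when $nq'-N_n$ first exceeds $h(1-q')$. The overshoot is at most $q'$, so optional stopping gives $1\le p\exp(\theta(h(1-q')+q'))$. ∎

*Proof of Theorem 3.* *Part 1.* Let $k=1$ and $\alpha=f(\kappa)$. Fix $\theta>\kappa$, and define $q'=-\theta^{-1}\ln(1-q+qe^{-\theta})$. As $q\to0$, we have $q'/q\to f(\theta)<\alpha$, and the bound (6) tends to $e^{-\theta h}$. For small $q$, we can choose $c$ with
$$v(q')<cH<v(\alpha q)\le V_\alpha(1).$$
Apply Lemma 3, and let $\zeta\to0$, $q\to0$ and $\theta\downarrow\kappa$, in this order.

For the claim on $\beta$, delete the safe action, so that every count $n$ occurs. We have just shown that $\liminf_{q\to0}\Pr[\inf_n\tilde q_n<f(\kappa)q]\ge e^{-\kappa h}$ for every $\kappa$. Also, $\inf_n\tilde q_n\le q$ almost surely. Integration gives $\mathbb E\inf_n\tilde q_n\le(\beta+o(1))q$. By (7), with $\zeta$ small enough relative to $q$, we get $\mathbb E\inf_t\tilde V_t(1)\le(\beta+o(1))q$. However, $V_{\beta'}(1)\ge\beta'q$ for every $\beta'$.

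*Part 2.* Let $k=|S|-1$, and fix $q<1$ with $v(q)>\gamma H$. Choose $q'$ and $c$ so that
$$v(q')=v(q)-\epsilon-\epsilon^2<cH<v(q)-\epsilon.$$
For small $\epsilon$, we have $c\ge\gamma$. Since $V^*(i)\ge v(q)$, Lemma 3 gives $\Phi(h,\epsilon)\ge1-(1-p)^k$. As $\epsilon\to0$, Taylor expansion gives
$$q-q'\sim\epsilon(1-\gamma q)^2,\qquad\theta\sim\frac{2(q-q')}{q(1-q)}.$$
For $h\le zH^2/(2\epsilon)$, it follows that $\theta(h(1-q')+q')\le zH^2(1-\gamma q)^2/q+o(1)$. The main term tends to $z$ as $q\to1$.

*Part 3.* Let $k=|S|-1$, $1-q=1/(4H^2)$ and $q-q'=3\epsilon/H^2$. Then $1-q'\le1/(2H^2)$, and the derivative of $v$ on $[q',1]$ lies between $4H^2/9$ and $H^2$. Hence $\gamma H\le v(q')<v(q)-\epsilon$. We choose $cH$ strictly between the last two quantities.

Let $\psi(u)=\ln(q+(1-q)e^u)$, so that $\theta$ is the positive root of $\psi(u)=u(1-q')$. On $[0,1]$, we have $\psi''\ge\frac34(1-q)$, and so $\psi(u)\ge(1-q)(u+3u^2/8)$. At $u=32\epsilon$, this lower bound equals $u(1-q')$. By convexity, $\theta\le32\epsilon$. Now (6) gives $p\ge e^{-1-16h\epsilon/H^2}$, and Lemma 3 applies. ∎

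*Proof of Theorem 4.* Arrange $|S|-1$ states in a cycle, on which the agent starts. All $|A|$ actions move to the next state. Action 1 earns $g=8\epsilon/H\le1/16$, and the others earn zero. The remaining state $s^\circ$ is absorbing and is never reached. Set $R(x,s^\circ)=1$ for all $x$, and all other rewards to zero.

Then $M_x(\tilde V_t)=H$. At a state with successor $s^+$, the agent minimizes
$$H-B_{x,n}(\tilde V_t)=\frac{n}{n+h}(u-r),\qquad u=H-\gamma\tilde V_t(s^+)\ge1,\tag{8}$$
where $n$ and $r$ are the count and reward of the action. Let $m_0=hH/(16g)$ and $\tau=(|S|-1)|A|\lceil m_0\rceil$. We claim that the following invariant holds through the first $\tau$ steps: at each state of the cycle, every count is at most $\max\{1,2m\}$, where $m$ is the least count at that state.

Let $m$ be the least count at the current state. During these steps, $m<m_0$. If $m=0$, an untried action is chosen, which preserves the invariant. If $m\ge1$, it suffices to rule out the choice of an action with count at least $2m$. By (8), such a choice requires
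$$\frac gu\ge\frac{h}{2(m+h)}.\tag{9}$$
Every state of the cycle has at least as many samples as the current one. By the invariant, all counts are therefore at least $m/2$. With $w=m/(m+2h)$, equation (8) gives $H-\tilde V_t\ge w(1-g)/(1-\gamma w)$ on the cycle. Hence $u\ge(1-g)/(1-\gamma w)$, and
$$\frac gu\le\frac{2g}{H}+\frac{4gh}{m+h}.$$
Together with (9) and $g\le1/16$, this gives $m+h\ge2m_0$. That is impossible, since $m<m_0$ and $h\le m_0$. The invariant follows.

Consequently, at least $\tau/3$ of the first $\tau$ actions differ from action 1. The loss at time $t$ is
$$\rho_t=V^*(s_t)-V^{\mathcal A_t}(s_t)=g\sum_{j\ge0}\gamma^j\mathbf 1\{a_{t+j}\ne1\}\le8\epsilon.$$
Since $\tau\ge12H$, we have $\sum_{t\le\tau}\rho_t\ge gH(\tau/3-H)\ge2\epsilon\tau$. Thus $\rho_t>\epsilon$ in at least $\tau/8$ steps. Substituting $m_0=hH^2/(128\epsilon)$ completes the proof. ∎

*Proof of Corollary 2.* For the upper bound, apply part 3 of Theorem 1 and Theorem 2, each with accuracy $\epsilon/2$ and failure probability $\delta/2$. For the lower bound, a finite sample complexity requires $\Phi(h,\epsilon)\le\delta$. Part 3 of Theorem 3 then gives $(|S|-1)e^{-1-16h\epsilon/H^2}\le2\delta$, and so
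$$h\ge\frac{H^2}{16\epsilon}\ln\frac{|S|}{11\delta}.$$
Theorem 4 now applies. ∎

## A5. Proofs of Theoretical Results for Algorithm 2

*Proof of Theorem 5.* Deleting actions can only lower $W$. We therefore keep one optimal action per state, and identify pairs with states. Fix a state $s_0$, and let $d(s)$ be the expected discounted number of visits to $s$ from $s_0$. With $e_s=T_s(W)-W(s)\in[0,H]$,
$$\sum_sd(s)=H,\qquad V^*(s_0)-W(s_0)=\sum_sd(s)e_s\le H.\tag{10}$$

*One state.* Fix $s$, and condition on the samples of the other states. For $u\ge0$, let $W_u=W^G$ with $G=T_s-u$. By Lemma 2 and its proof, $W_u$ is nonincreasing in $u$, $W=W_{e_s}$, and
$$e_s>u\iff F_s(W_u)<W_u(s).$$
The event $e_s\ge u$ implies $W_u\ge W\ge0$, so we need only consider $u$ with $0\le W_u\le H$.

For $s'\sim P(\cdot|s)$, let $Y_u=y_s^{W_u}(s')-W_u(s)$. It has mean $u$, and $|Y_u|\le H$. Let $\nu_s=\operatorname{Var}Y_0$, which depends only on the other states' samples. By the Lipschitz property in Lemma 2,
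$$Y_u-Y_0=(W_0-W_u)(s)-\gamma(W_0-W_u)(s')\in[0,H].$$
This difference has mean $u$, so its second moment is at most $Hu$. We obtain the following bounds, the second by taking $u=e_s$:
$$\mathbb EY_u^2\le2\nu_s+2Hu,\qquad\nu_s\le2\operatorname{Var}_{P(\cdot|s)}\big(y_s^W\big)+2He_s.\tag{11}$$

For $u>0$, take $\theta=u/(2\nu_s+2Hu)\le1/(2H)$. Then $\mathbb Ee^{-\theta Y_u}\le1-\theta u+\theta^2\mathbb EY_u^2\le1$. The imaginary outcome $2H$ exceeds $W_u(s)$ by at least $H$. Thus $F_s(W_u)<W_u(s)$ requires a partial sum of independent copies of $Y_u$ to fall below $-hH$. Ville's inequality gives
$$\Pr[e_s>u\mid\text{other samples}]\le\exp\Big(-\frac{hHu}{2\nu_s+2Hu}\Big)\le e^{-hHu/(4\nu_s)}+e^{-h/4},$$
where the first term on the right is zero if $\nu_s=0$. Integrating, for every $z\ge0$,
$$\mathbb E\Big[\Big(e_s-\frac{4z\nu_s}{hH}\Big)_+\ \Big|\ \text{other samples}\Big]\le\frac{4\nu_s}{hH}e^{-z}+He^{-h/4}.\tag{12}$$

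*Summation.* Since $T_s(W)\ge W(s)\ge0$,
$$\operatorname{Var}_{P(\cdot|s)}\big(y_s^W\big)\le2H+\gamma\sum_{s'}P(s'|s)W(s')^2-W(s)^2.$$
When summed with the weights $d(s)$, the last two terms give $-W(s_0)^2\le0$. By (10) and (11), $\sum_sd(s)\nu_s\le6H^2$ almost surely. Hence (10) and (12) imply
$$\mathbb E\Big(V^*(s_0)-W(s_0)-\frac{24zH}{h}\Big)_+\le\frac{24H}{h}e^{-z}+H^2e^{-h/4}.$$
Taking $z=0$ proves the first claim.

For the second claim, let $z=\ln(2/\delta)$ and $b=h/24$, so that $b\ge H(z+1)/\epsilon$. By Markov's inequality,
$$\Pr[V^*(s_0)-W(s_0)>\epsilon]\le e^{-z}+bHe^{-6b}\le\delta/2+e^{-5b}\le\delta,$$
where we used $bH\le b^2\le e^b$. ∎

*Proof of Corollary 3.* Apply Theorem 5 at every state, with accuracy $\epsilon/2$ and failure probability $\delta/(2|S|)$. Then apply Theorem 2 with $\epsilon/2$ and $\delta/2$. ∎
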